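# Spread the light to find the source: sharp localization limits on coarse pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single point source sends $N$ photons on average through a point spread function (PSF) onto ideal unit pixels, each of which also collects $b$ background photons on average. We minimize the mean squared localization error jointly over PSFs and estimators. The PSF must have Fisher information at most $w^{-2}$ per axis, with $w\le1$, and light at most $K$ pixels on average. Suppose that $K$ exceeds a constant and that $N^2/(N+b)$ exceeds a constant times the logarithm of the field size. Up to factors depending only on the dimension, the optimal error per axis is then
$$\max\Big(\frac{\sqrt3\,w}{\pi N},\ \frac1{\pi^2KN},\ \frac b{2N^2},\ \frac1{2N^2}\Big).$$
The maximum likelihood estimator (MLE) reaches this order with an explicit PSF whose spots are arranged as a vernier. Each of the four constants is asymptotically exact when its term dominates, $w\to0$, $K\to\infty$, and $N^2/(N+b)$ outgrows the logarithm. The first constant comes from a sharp inequality for Fisher information: $I(X+U)\le\pi\sqrt{I(X)/3}$ when $U$ is uniform on $[0,1]$ and independent of $X$.

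## 1. Introduction

A camera blurs a scene with a PSF and counts the photons that fall in each pixel. Let the PSF $g$ be a probability density on $\mathbb R^D$, and let the pixels be the cubes $m+[0,1)^D$, $m\in\mathbb Z^D$. A source at $\bar x$ produces independent counts
$$y_m\sim\mathrm{Poisson}(\lambda_m(\bar x)),\qquad \lambda_m(x)\stackrel{\rm def}=Nh(m-x)+b,\qquad h(z)\stackrel{\rm def}=\int_{z+[0,1)^D}g.\tag1$$
The brightness $N>0$ and the background $b\ge0$ are known. The source lies in $\Omega=[0,R]^D$, where $R\ge1$ is an integer. For compactly supported $g$, the MLE is any measurable choice of
$$\hat x\in\operatorname*{argmax}_{x\in\Omega}\sum_m\big(y_m\ln\lambda_m(x)-\lambda_m(x)\big),$$
the sum running over the pixels that the source can reach. We ask which PSF allows the most precise localization, and what that precision is.

**Applications.** We consider detectors whose pixels are at least as large as the smallest spot the optics can form. This is common in star trackers, wide-field astrometry and wavefront sensors. It also occurs in microscopy at low magnification and, for $D=1$, in single-photon ranging with coarse time bins.

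**PSF design and its difficulty.** PSFs are usually designed by optimizing the Cramér-Rao bound [12]. Munier, Soubies and Weiss [8] showed, for white Gaussian noise, that this criterion overlooks identifiability. They suggested that unlocalized PSFs might be useful when sources are sparse, and noted that the interaction between a PSF and the sampling grid is delicate. Their bounds evaluate a given kernel and leave the best one undetermined. We determine the optimal performance for the photon-counting model (1), whose large-background regime is the counterpart of theirs.

**Contributions and outline.** Sections 2 and 3 give background. Section 4 states the following results, which are proved in the appendices.

(i) For coarse pixels, a footprint budget above a constant, and a signal above the detection threshold, we find the optimal error up to dimensional constants. The MLE attains it (Theorems 4.1 and 4.2).

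(ii) We find the exact asymptotic constant in each of four regimes, for very coarse pixels and large footprint budgets (Theorem 4.3).

(iii) In the setting of (i), a PSF of optimal order must light at least a constant times $\min(1/w,N/(1+b))$ pixels. Unlocalized PSFs are therefore necessary whenever this number is large.

(iv) We prove a sharp bound on the Fisher information that survives pixelation (Theorem 4.4). Without background, a lossless phase grating attains its order at every source position (Proposition 4.1).

**Notation.** We write $\langle F\rangle$ for the mean of a $\mathbb Z^D$-periodic function, $e_d$ for the basis vectors, and $Q$ for the standard Gaussian tail. The Fisher information of a density along axis $d$ is $I_d(g)=4\int(\partial_d\sqrt g)^2$, written $I$ in dimension one. The Fisher matrix of (1) is
$$J(x)=\sum_{m:\lambda_m(x)>0}\frac{\nabla\lambda_m(x)\nabla\lambda_m(x)^T}{\lambda_m(x)}.$$
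Positive constants $c,C$ may change from line to line.

## 2. A short tour of earlier results

**Fixed PSFs.** Cramér-Rao bounds for pixelated spots are classical [10, 18], and [19] is a recent review. The formula of Thompson, Larson and Webb [14] assigns a variance $1/(12N)$ to pixelation. Optimizing the width of a Gaussian spot leads to a width comparable to the pixel [18]. The quantum limit [15] has order $w^2/N$ and ignores pixels.

**Dithering and replication.** Sampling a spot at many sub-pixel offsets is an old idea, found in the vernier scale and in astronomical dithering [1]. Haist et al. [5] replicate a spot with a hologram and average the centroids. With subtractive dither, quantization becomes additive uniform noise, for which the midrange has squared error about $1/(2N^2)$. Rapp, Dawson and Goyal [11] study how Gaussian blur degrades this rate. Our construction borrows these ideas and builds the dither into a single exposure. We know of no earlier lower bound over all PSFs that matches such a construction.

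**Tools.** The lower bounds use the inequalities of Chazan, Zakai and Ziv [3] and of van Trees [4]. The analysis of the MLE follows the method of Ibragimov and Has'minskii [6]. For uniform $U$, Stam's inequality [13] gives only $I(X+U)\le I(X)$. The closest result to Theorem 4.4 that we know bounds the Fisher information of a sum of three variables by the total variations of their densities [2].

## 3. Preliminary facts

Two natural design rules fail.

### 3.1. The sharpest spot is a poor choice

If $g$ is supported in $[0,\epsilon]^D$, the law of the data is constant on each cube $m+[0,1-\epsilon]^D$. The mean squared error per axis, averaged over $\Omega$, is then at least $(1-\epsilon)^{D+2}/12$, however bright the source.

### 3.2. The Cramér-Rao criterion degenerates

Take $D=1$ and $b=0$. Let $g$ consist of $n$ spots of mass $1/n$ and width $1/n$, placed at $4j-j/n$ for $0\le j<n$. Give each spot the rescaled distribution function $\sin^2(\pi t/2)$, $t\in[0,1]$.

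For almost every $x$, exactly one spot is cut by a pixel edge, and $J(x)=\pi^2Nn$. The Cramér-Rao bound thus tends to zero as $n\to\infty$ with $N$ fixed. By Theorem 4.2 below, the actual error does not.

## 4. Main results

### 4.1. Design constraints and vernier PSFs

For $w\ge0$ and $1\le K\le\infty$, let $\mathcal G(w,K)$ be the set of probability densities $g$ such that
$$I_d(g)\le w^{-2}\ \text{ for all } d,\qquad |\{h>0\}|\le K.$$
The length $w$ is the optical resolution in pixels. A Gaussian of standard deviation $w$ saturates the first constraint. The *footprint* $|\{h>0\}|$ is the mean number of pixels lit by the source. Taking $w=0$ or $K=\infty$ removes the corresponding constraint.

The optimal error per axis is
$$\mathcal R^\star\stackrel{\rm def}=\inf_{g\in\mathcal G(w,K)}\ \inf_T\ \frac1{DR^D}\int_\Omega\mathbb E_x\|T(y)-x\|_2^2\,dx,$$
where $T$ ranges over all estimators, biased or not. Set
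$$V_w=\frac{\sqrt3\,w}{\pi N},\qquad V_K=\frac1{\pi^2KN},\qquad V_b=\frac b{2N^2},\qquad V_0=\frac1{2N^2},$$
and
$$V\stackrel{\rm def}=\max(V_w,V_K,V_b,V_0),\qquad S\stackrel{\rm def}=\frac{N^2}{N+b}.$$

We now define the PSFs that reach this error. Put $p=2D+2$. A *profile* is the distribution function $\Phi$ of a law on an interval $[0,q]$, $q>1$, with two properties:

- $\Phi$ is smooth on $[0,q]$, and $\Phi'>0$ on $(0,q)$;
- $\Phi$ vanishes at $0$, and $1-\Phi$ at $q$, to finite orders larger than $2p$.

Then $\Phi^{1/p}$ and $(1-\Phi)^{1/p}$ are $C^2$ on $\mathbb R$, and $I(\Phi')<\infty$. The function $f_\Phi\stackrel{\rm def}=\Phi'^2/(\Phi(1-\Phi))$, extended by zero, is continuous.

Let $B$ be the density of a sum of $k$ independent uniform variables on $[0,1]$. We fix $k>2p$ such that $I(B)\le1$, which is possible by Stam's inequality. Let $a_0,a_1,\dots$ enumerate the points of $4\mathbb Z^D$ of sup norm at least $3k+9$, in order of increasing norm.

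**Definition 4.1 (Vernier PSF).** Given a profile $\Phi$, a weight $\eta\in(0,1/2]$ and an integer $n\ge2q$, the vernier PSF is the mixture of

- an *anchor* $B^{\otimes D}$, with weight $\eta$;
- $n$ *spots* of weight $(1-\eta)/n$. For $0\le j<n$, spot $j$ is the law of $a_j-(j\mathbf 1+\zeta)/n$, where $\mathbf 1=(1,\dots,1)$ and $\zeta$ has independent coordinates distributed according to $\Phi$.

Its support has diameter $O(n^{1/D})$, whatever the field size.

### 4.2. The main results

**Theorem 4.1 (Sufficient conditions).** *There are $c,C>0$, depending only on $D$, with the following property. Assume that $w\le1$, $K\ge C$ and $S\ge C\ln(2R)$. Then $\mathcal G(w,K)$ contains a vernier PSF, or the anchor alone, for which the MLE satisfies*
$$\mathbb E\|\hat x-\bar x\|_2^2\le CV,\qquad \mathbb P\big(\|\hat x-\bar x\|_2\ge\rho\sqrt V\big)\le Ce^{-c\rho}+Ce^{-cS}$$
*for every $\bar x\in\Omega$ and $\rho>0$.*

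The proof is in Appendix C. The next result, proved in Appendix D, shows that neither the precision nor the threshold on $S$ can be improved beyond constants.

**Theorem 4.2 (Necessary conditions).** *For all values of the parameters,*
$$\mathcal R^\star\ge\max\Big(\frac{\min(V,1)}{35},\ \frac{R^2e^{-2S}}{24}\Big).$$
*This remains true if the footprint constraint is relaxed to $(\int\sqrt h)^2\le K$.*

Under the assumptions of Theorem 4.1, we therefore have
$$\mathcal R^\star\asymp\frac wN+\frac1{KN}+\frac{1+b}{N^2}.\tag2$$

**Theorem 4.3 (Exact constants).** *Fix $D$. Consider a sequence of parameters with $w\to0$, $K\to\infty$ and $S/\ln(2R)\to\infty$, where $w=0$ and $K=\infty$ are allowed. Assume that three of $V_w,V_K,V_b,V_0$ are $o(V)$. Then*
$$\mathcal R^\star=(1+o(1))\,V.$$
*Vernier PSFs attain this value. The estimator is the MLE if $V_w$, $V_K$ or $V_b$ dominates, and a midpoint correction of the MLE if $V_0$ dominates.*

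The proof is in Appendix E. We do not determine the exact constant when two leading terms are comparable. The constant in $V_w$ comes from the following inequality, proved in Appendix B.

**Theorem 4.4 (Fisher information after pixelation).** *For every probability density $g$ on $\mathbb R^D$ and every axis $d$,*
$$I_d(h)\le\frac\pi{\sqrt3}\sqrt{I_d(g)}.$$
*The constant cannot be lowered.*

### 4.3. An informal proof

A small displacement of the source changes the counts only through the light that crosses pixel edges. On average, a displacement $t$ moves $Nt$ photons across an edge, *whatever the PSF*. A designer cannot increase this flux, but can reduce the noise against which it is measured.

If the pixels on both sides of the active edge hold about $\nu$ source photons, the displacement becomes visible when $Nt\approx\sqrt{\nu+b}$. A single spot has $\nu\approx N$. A vernier has $\nu\approx N/n$, because its spots cross edges one after another while the others rest inside distant pixels.

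Resolution imposes $n\lesssim1/w$, and the footprint imposes $n\lesssim K$. Also, at least one photon must cross. Hence $N^2t^2\approx Nw+N/K+b+1$, which is (2). The anchor serves to identify the integer part of the position.

### 4.4. Interpretations and consequences

**Unlocalized PSFs are necessary.** In the setting of (2), an error of order $w/N+(1+b)/N^2$ requires a footprint of order at least $\min(1/w,N/(1+b))$. A PSF with $\int\sqrt h$ bounded, such as a Gaussian no wider than a pixel, cannot improve on the order $1/N$.

**The cost of pixelation.** For a bright source and an unconstrained footprint, the optimal squared error has order $w/N$. This is the geometric mean of the single-spot order $1/N$ and the pixel-free order $w^2/N$.

**White Gaussian noise.** The background-limited regime corresponds to the model of [8] with $\sigma^2=b/N^2$, so that $V_b=\sigma^2/2$. For $D=1$, this is the Cramér-Rao value of the hat function used there as a reference kernel. For $D=2$, a product of two hats has $J_{11}=2(t^2+(1-t)^2)/\sigma^2$, where $t$ is the fractional part of $x_2$. Its mean Cramér-Rao value per axis is at least $\pi\sigma^2/4$, which exceeds $V_b$.

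### 4.5. Realization by a phase mask

The PSFs of Theorem 4.1 have compact support, so they are not bandlimited. We now consider a given lens, with amplitude response $\psi\in H^1(\mathbb R^D;\mathbb C)$ and $\|\psi\|_2=1$. The Airy pattern is an example.

A phase mask multiplies the Fourier transform of $\psi$ by $e^{i\varphi}$. This gives an amplitude $\psi_\varphi$ and a PSF $|\psi_\varphi|^2$. Since $I_d(|\psi_\varphi|^2)\le4\|\partial_d\psi\|_2^2$, Theorem 4.2 applies to every mask, with $w^{-2}=4\max_d\|\partial_d\psi\|_2^2$. The converse below concerns Fisher information only and is proved in Appendix F.

**Proposition 4.1.** *Let $b=0$, and let $J$ be the Fisher matrix of the unmasked lens. For each $\epsilon>0$, there is a grating $\varphi(\omega)=\beta\sin(\omega\cdot v)$ whose Fisher matrix satisfies*
$$J_\varphi(x)\succeq\langle J\rangle-\epsilon N\,\mathrm{Id}\qquad\text{for all }x.$$
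*Moreover, for the lenses $s^{-D/2}\psi(\cdot/s)$ with $s$ small, $\langle J\rangle\succeq c_\psi(N/w)\,\mathrm{Id}$ for some $c_\psi>0$.*

# Appendices

## A. Poisson identities

For two intensity vectors $\lambda,\lambda'$, put $r_m=\sqrt{\lambda'_m}-\sqrt{\lambda_m}$ and $H^2=\sum r_m^2$. The corresponding laws satisfy $\int\sqrt{dP\,dP'}=e^{-H^2/2}$. The minimal testing error $P_e=\frac12\int\min(dP,dP')$ therefore obeys the usual bounds
$$P_e\ge\tfrac12(1-H),\qquad P_e\ge\tfrac14e^{-H^2}.\tag{A.1}$$
We write $H(x,x')$ and $P_e(x,x')$ when the intensities are $\lambda(x)$ and $\lambda(x')$. The next lemma is a standard form of local asymptotic normality [7].

**Lemma A.1.** *Consider a sequence of pairs $(\lambda,\lambda')$ such that $H\to H_\infty<\infty$ and*
$$\sum_m r_m^2\,\mathbb 1\{|r_m|>\epsilon\sqrt{\lambda_m}\}\to0\qquad\text{for every }\epsilon>0.\tag{A.2}$$
*Under $P$, the log-likelihood ratio equals*
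$$2\sum_{\lambda_m>0}r_m\frac{y_m-\lambda_m}{\sqrt{\lambda_m}}-2H_\infty^2+o_P(1),$$
*and the first term converges in law to $\mathcal N(0,4H_\infty^2)$. In particular, $P_e\to Q(H_\infty)$.*

*Proof.* Let $\epsilon\to0$ slowly enough that (A.2) still holds. The pixels selected in (A.2) have a joint likelihood ratio tending to $1$ in probability, and their share of the linear term has vanishing variance.

For the other pixels, put $s_m=r_m/\sqrt{\lambda_m}$. Their log-likelihood ratio is
$$\sum2(y_m-\lambda_m)\ln(1+s_m)+\sum\lambda_m\big(2\ln(1+s_m)-2s_m-s_m^2\big).$$
The second sum tends to $-2H_\infty^2$. The first differs from $\sum2(y_m-\lambda_m)s_m$ by a centered variable of variance $O(\epsilon^2)$. This last sum has variance tending to $4H_\infty^2$, and each of its higher cumulants is $O(\epsilon)$. Finally, $2P_e$ is the expectation under $P$ of the likelihood ratio truncated at $1$. □

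## B. Proof of Theorem 4.4

### B.1. The inequality

First let $D=1$ and $I(g)<\infty$. We may assume that $g$ is smooth and compactly supported, by approximating $\sqrt g$ in $H^1$ and using the lower semicontinuity of $I(h)$.

For a function $f$, write $f_+(t)=\int_t^{t+1}f$ and $f_-(t)=f_+(t-1)$, so that $h=g_+$. Fix $\epsilon>0$ and set
$$\ell=\ln\frac{g_-+\epsilon}{g_++\epsilon}.$$
Integration by parts and the Cauchy-Schwarz inequality give
$$\int\frac{h'^2}{h+\epsilon}=-\int h''\ln(h+\epsilon)=-\int g'\ell\le\sqrt{I(g)}\Big(\int\ell^2g\Big)^{1/2}.\tag{B.1}$$
Let $\mathcal H(s)=-s\ln s-(1-s)\ln(1-s)$.

**Lemma B.1.** *We have $\int\ell g=0$. For every Borel set $E$ with $\int_Eg=s$, we have $\int_E\ell g\le\mathcal H(s)$.*

*Proof.* Let $f=g\mathbb 1_E$. The function $f_+$ is Lipschitz and compactly supported, so $\int f_+'\ln(f_++\epsilon)=0$. Since $f_+'(t)=f(t+1)-f(t)$, this means that
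$$\int f\ln(f_-+\epsilon)=\int f\ln(f_++\epsilon).$$
Taking $E=\mathbb R$ gives the first claim. For general $E$, this identity and $g_+\ge f_+$ give
$$\int_E\ell g\le\int f\ln(1+\varrho),\qquad \varrho\stackrel{\rm def}=\frac{g_--f_-}{f_-+\epsilon}.$$

For $\tau>0$, the set $\{\varrho\ge\tau\}$ is compact. Let $t_1$ be its largest point, and let $t_{i+1}$ be its largest point not exceeding $t_i-1$, as long as such points exist. The intervals $(t_i-1,t_i]$ are disjoint and cover the set. Hence
$$\int_{\{\varrho\ge\tau\}}f\le\sum_if_-(t_i)\le\frac1\tau\sum_i(g-f)_-(t_i)\le\frac{1-s}\tau.$$
The decreasing rearrangement of $\varrho$ for the measure $f\,dt$ is thus at most $(1-s)/v$ at $v\in(0,s)$. Therefore
$$\int f\ln(1+\varrho)\le\int_0^s\ln\Big(1+\frac{1-s}v\Big)dv=\mathcal H(s).\qquad\square$$

Let $\ell^*$ be the decreasing rearrangement of $\ell$ for the nonatomic measure $g\,dt$. By the lemma, $\mathcal H(s)-\int_0^s\ell^*$ is nonnegative and vanishes at $0$ and $1$. Since $\ell^*$ is bounded and nonincreasing, integration by parts gives $\int_0^1(\mathcal H'-\ell^*)\ell^*\ge0$. By Cauchy-Schwarz,
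$$\int\ell^2g\le\int_0^1\mathcal H'^2=\int_0^1\ln^2\frac{1-s}s\,ds=\frac{\pi^2}3.$$
Letting $\epsilon\to0$ in (B.1) proves the inequality for $D=1$.

For general $D$, convolution in the other coordinates does not increase $I_d$, so it suffices to integrate $g$ along axis $d$ only. Consider a line parallel to $e_d$ on which $g$ has mass $\mu$ and Fisher information $\iota$. By homogeneity, it contributes at most $\pi\sqrt{\mu\iota/3}$. Integrating over lines and applying Cauchy-Schwarz concludes.

### B.2. Optimality

For a profile $\Phi$, put $\alpha=\Phi'\circ\Phi^{-1}\in H_0^1(0,1)$. Then
$$I(\Phi')=\int_0^1\alpha'^2,\qquad \int f_\Phi=\int_0^1\frac{\alpha(s)}{s(1-s)}\,ds=\int_0^1\alpha'\mathcal H'.$$
Approximate $\mathcal H$ in $H_0^1$ by $\alpha=\alpha_0+\gamma\alpha_1$. Here $\alpha_0\in C_c^\infty(0,1)$ is nonnegative, $\alpha_1$ comes from a fixed profile, and $\gamma>0$ is small. The increasing solution of $\Phi'=\alpha(\Phi)$ is a profile, and $\int f_\Phi/\sqrt{I(\Phi')}$ is arbitrarily close to $\pi/\sqrt3$.

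This ratio is invariant under dilation. If $g$ is $\Phi'$ compressed into a unit interval, the ratio equals $I(h)/\sqrt{I(g)}$. Tensor products give optimality in every dimension. □

Stretching $\Phi$ instead turns $\sum_if_\Phi(u-i)$ into a Riemann sum. For every $\eta>0$, there is therefore a profile with
$$\min_u\sum_{i\in\mathbb Z}f_\Phi(u-i)\ge(1-\eta)\frac\pi{\sqrt3}\sqrt{I(\Phi')}.\tag{B.2}$$

## C. Proof of Theorem 4.1

### C.1. An intermediate result

For a vernier PSF, set
$$\nu=\frac{(1-\eta)N}n,\qquad \kappa=\frac{\nu^2}{\nu+b},\qquad \delta^2=\frac1{n^2\kappa}=\frac{\nu+b}{(1-\eta)^2N^2}.$$

**Proposition C.1.** *Fix $\Phi$, $\eta$ and $\kappa_0>0$. There are $n_0,c,C$, depending only on these and on $D$, such that the following holds when $n\ge n_0$, $\kappa\ge\kappa_0$ and $S\ge C\ln(2R)$.*

*(a) For all $\bar x\in\Omega$ and $\rho>0$,*
$$\mathbb P(\|\hat x-\bar x\|_2\ge\rho\delta)\le Ce^{-c\rho}+Ce^{-cS},\qquad \mathbb E\|\hat x-\bar x\|_2^4\le C\delta^4.$$
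*The same bounds hold for the anchor alone, with $\delta=S^{-1/2}$.*

*(b) If $\kappa\to\infty$, then $\mathbb E\|\hat x-\bar x\|_2^2=\operatorname{Tr}J(\bar x)^{-1}+o(\delta^2)$, uniformly over $\bar x$ at distance at least $\sqrt\delta$ from $\partial\Omega$.*

*Proof.* We have $\nu+b\ge\max(\kappa_0,b)$. Distinguishing $b\le N$ from $b>N$ gives
$$c/S\le\delta\le C/\sqrt S.\tag{C.1}$$

*Step 1: derivatives.* Write an integer as $i=j+nl$ with $0\le j<n$. The fraction of spot $j$ that falls in the pixels with $m_d\ge a_{j,d}+l$ is $\Phi(nx_d-i)$. Its fraction in pixel $m$ is therefore
$$P(x)=\prod_d\Phi(nx_d-i_d)\big(1-\Phi(nx_d-i_d-n)\big),\qquad i_d=j+n(m_d-a_{j,d}).\tag{C.2}$$
Say that spot $j$ is *cut along axis $d$* if $nx_d-j\in(0,q)$ modulo $n$. At most $q+1$ spots are cut along each axis. Each spot lights at most $2^D$ pixels, and the anchor lights at most $A=(k+1)^D$. Different components light different pixels. Thus only a bounded number of pixels have $\nabla\lambda_m(x)\ne0$.

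The function $P^{1/p}$ is $C^2$, and $\|\nabla P\|\le CnP^{1-1/p}$, $\|\nabla^2P\|\le Cn^2P^{1-2/p}$. Using $\lambda_m=\nu P+b\ge(\nu+b)P$, we obtain for $2\le s\le p$
$$\frac{\|\delta\nabla\lambda_m\|^s}{\lambda_m^{s-1}}\le C(\nu+b)^{1-s/2},\qquad \delta^2\|\nabla^2\sqrt{\lambda_m}\|\le C\kappa^{-1/2}.\tag{C.3}$$
The pixel fractions of the anchor are products of B-splines that vanish to order $k>2p$ at their ends. The same calculation and (C.1) give (C.3) for its pixels, with $N$ and $S$ in place of $\nu$ and $\kappa$.

Each coordinate of the normalized score $\delta\sum_m(y_m-\lambda_m)\nabla\lambda_m/\lambda_m$ is centered and, by (C.3), has bounded cumulants up to order $p$. Since $p$ is even, its $p$-th absolute moment is bounded uniformly in $x$.

*Step 2: separation.* Let $t=\|x-x'\|_\infty$. We first show that the anchor gives
$$H^2(x,x')\ge cS\min(t^2,1).\tag{C.4}$$

If $t\le k+1$, the pixels lit by the anchor at $x$ or $x'$ form a set of bounded diameter that no spot reaches. B-splines reproduce affine functions, so the centroid of the anchor's pixel fractions is $x$ plus a constant. The two vectors of fractions are thus at distance at least $ct$, and (C.4) follows.

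If $t>k+1$, some pixel receives at least $\eta N/A$ photons on average from the anchor at $x$, and none from the anchor at $x'$. At $x'$ it receives at most $\nu\le\eta N/(2A)$ from the spots, provided $n_0\ge2A/\eta$. This again gives (C.4).

Now suppose that $t=x'_d-x_d\le1/2$, and put $\Delta_i=\Phi(nx'_d-i)-\Phi(nx_d-i)$. The indices with $\Delta_i\ne0$ lie in an open interval of length $nt+q\le n$. They correspond to distinct spots, which use disjoint sets of pixels. Each of these spots contributes at least $c\kappa\Delta_i^2$ to $H^2$.

Since $q>1$, the sum $\sum_i\Phi'(u-i)$ is bounded below, so $\sum_i\Delta_i\ge cnt$. Cauchy-Schwarz gives $H^2\ge c\kappa(nt)^2/(nt+q+1)$. Together with (C.4), this yields
$$H^2(\bar x,\bar x+\delta u)\ge c\min(\|u\|_2^2,\|u\|_2,S)\qquad\text{for all }u.\tag{C.5}$$
For the anchor alone, (C.5) follows from (C.4).

*Step 3: tails.* Let $L(u)$ be the likelihood ratio of $\bar x+\delta u$ to $\bar x$, and let $F=L^{1/p}$. The function $F$ is $C^1$, and its gradient vanishes at its zeros. A change of measure, Step 1 and Jensen's inequality give
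$$\mathbb EF(u)^p\le1,\qquad \mathbb E\|\nabla F(u)\|^p\le C,\qquad \mathbb EF(u)\le e^{-H^2(\bar x,\bar x+\delta u)/p}.$$
Since $p>D$, the Gagliardo-Nirenberg inequality [9] on a unit cube $\mathcal Q$ reads
$$\|F\|_{L^\infty(\mathcal Q)}\le C\|F\|_{L^1(\mathcal Q)}^\theta\|F\|_{W^{1,p}(\mathcal Q)}^{1-\theta}$$
for some $\theta\in(0,1)$ depending only on $D$. Let $\hat u=(\hat x-\bar x)/\delta$, so that $F(\hat u)\ge1$. The Markov and Hölder inequalities give
$$\mathbb P(\hat u\in\mathcal Q)\le C\exp\big(-c\min_{\mathcal Q}H^2\big).$$
Summing over the cubes that meet $(\Omega-\bar x)/\delta$ and using (C.5), we get
$$\mathbb P(\|\hat u\|_2\ge\rho)\le Ce^{-c\rho}+C(R/\delta)^De^{-cS}.$$
By (C.1) and $S\ge C\ln(2R)$, the factor $(R/\delta)^{D+4}$ is absorbed by the last exponential. Since $\|\hat u\|_2\le\sqrt DR/\delta$, part (a) follows.

*Step 4: efficiency.* Let $\kappa\to\infty$, so that $S\to\infty$ and $\nu+b\to\infty$. Take any sequence of admissible points $\bar x$, and a subsequence along which the bounded matrices $\delta^2J(\bar x)$ converge to some $\Gamma$.

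Fix $u$. As $n\delta\to0$, only a bounded number of intensities vary between $\bar x$ and $\bar x+\delta u$. By (C.3), their square-root increments $r_m$ differ by $o(1)$ in $\ell^2$ from $v_m=\delta u\cdot\nabla\sqrt{\lambda_m}(\bar x)$. Moreover $v_m=0$ when $\lambda_m=0$, and $\sum v_m^4/\lambda_m\to0$. The sum in (A.2) is at most
$$16\epsilon^{-2}\sum v_m^4/\lambda_m+4\sum(r_m-v_m)^2\to0.$$
Also $H^2\to u^T\Gamma u/4$, so $\Gamma\succ0$ by (C.5).

By Lemma A.1, the finite-dimensional laws of $\ln L$ converge to those of $u\cdot Z-u^T\Gamma u/2$, where $Z\sim\mathcal N(0,\Gamma)$. The $W^{1,p}$ bound makes $F$ tight in the continuous functions on every ball, and $\hat u$ is tight by (a). The limit process has the unique maximizer $\Gamma^{-1}Z$, so $\hat u$ converges to it in law by the argmax theorem [16, Thm. 3.2.2]. The fourth moment bound gives convergence of second moments, which proves (b). □

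### C.2. Concluding the proof

A vernier PSF satisfies
$$I_d(g)\le\eta+(1-\eta)n^2I(\Phi'),\qquad |\{h>0\}|\le A+n(1+q/n)^D.\tag{C.6}$$
Fix any profile, and take $\eta=\kappa_0=1/2$. Put $W=1+b+Nw+N/K$, so that $W\asymp N^2V$. Let $n=\lfloor c_1N/W\rfloor$, where $c_1$ is a small constant.

If $n\ge n_0$, then $n\le c_1\min(1/w,K)$, so $g\in\mathcal G(w,K)$ by (C.6). Moreover $W\le\nu\le CW$, whence $\kappa\ge1/2$ and $\delta^2\le CV$.

If $n<n_0$, then $N\le CW$. The anchor alone belongs to $\mathcal G(w,K)$ and has $\delta^2=(N+b)/N^2\le CV$.

In both cases Proposition C.1(a) concludes. □

## D. Proof of Theorem 4.2

Fix an admissible $g$, an estimator $T$ and an axis $d$. Write
$$\mathcal R_d=R^{-D}\int_\Omega\mathbb E_x(T_d-x_d)^2dx.$$

### D.1. Bounding the information

**Lemma D.1.** *We have $\langle J_{dd}\rangle\le1/V_w$ and $\langle\sqrt{J_{dd}}\rangle\le\max(V_w,V_K,V_b)^{-1/2}$.*

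*Proof.* The first bound follows from $\langle J_{dd}\rangle\le NI_d(h)$ and Theorem 4.4. It also gives the second bound for $V_w$.

Write $z=(t,z_\perp)$, where $t$ is the coordinate along $e_d$. Let $\phi(z)$ be the integral of $g(t,\cdot)$ over $z_\perp+[0,1)^{D-1}$. This is the flux through a pixel face, and $\partial_dh(z)=\phi(z+e_d)-\phi(z)$ almost everywhere. The two pixels that share this face have masses $h_+(z)=h(z)$ and $h_-(z)=h(z-e_d)$.

Each face contributes to two entries of the vector $(\partial_d\lambda_m/\sqrt{\lambda_m})_m$. The triangle inequality gives
$$\langle\sqrt{J_{dd}}\rangle\le N\int\phi\,\Big(\frac1{Nh_-+b}+\frac1{Nh_++b}\Big)^{1/2}.\tag{D.1}$$
Since $\int\phi=1$, this is at most $N\sqrt{2/b}=V_b^{-1/2}$.

Next, cut each line parallel to $e_d$ into unit intervals. On $[s,s+1]$, put $v=\int_s^t\phi$. Then $h_-\ge v$ and $h_+\ge h(s,z_\perp)-v$. Change variables from $t$ to $v$ and average over the offset of the partition. For any $\Psi\ge0$ that is nonincreasing in both arguments, we obtain
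$$\int\phi\,\Psi(h_-,h_+)\le\int_{\mathbb R^D}\int_0^{h(z)}\Psi(v,h(z)-v)\,dv\,dz.\tag{D.2}$$
For $\Psi(v,v')=(1/v+1/v')^{1/2}$, the inner integral equals $\pi\sqrt{h(z)}$. Hence (D.1) is at most $\pi\sqrt N\int\sqrt h$. Finally $(\int\sqrt h)^2\le|\{h>0\}|\le K$, which gives the bound $V_K^{-1/2}$. □

### D.2. From testing to estimation

For $t>0$,
$$\mathbb P_x(T_d\ge x_d+t/2)+\mathbb P_{x+te_d}(T_d<x_d+t/2)\ge2P_e(x,x+te_d).$$
Combining this with $\mathbb EX^2=\frac12\int_0^\infty t\,\mathbb P(|X|\ge t/2)\,dt$ gives the Chazan-Zakai-Ziv bound
$$\mathcal R_d\ge R^{-D}\int_0^Rt\int_{\Omega\cap(\Omega-te_d)}P_e(x,x+te_d)\,dx\,dt.\tag{D.3}$$
Put $\bar P(t)=\langle P_e(\cdot,\cdot+te_d)\rangle$. Since $P_e\le1/2$ and $R\ge1$,
$$\mathcal R_d\ge\int_0^{t_0}t\big(\bar P(t)-t/2\big)\,dt\qquad\text{for all }t_0\le1.\tag{D.4}$$

We have two ways to bound $\bar P$. First, the curve $\sqrt{\lambda(x)}$ has speed $\sqrt{J_{dd}}/2$ along $e_d$, so
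$$\langle H(\cdot,\cdot+te_d)\rangle\le\tfrac t2\langle\sqrt{J_{dd}}\rangle.\tag{D.5}$$
Second, couple the data at $x$ and $x+te_d$ by using the same photon displacements and the same background. A photon changes pixel with a probability whose mean over $x$ is $t$, for $t\le1$. The two data sets agree if no photon does so. By Jensen's inequality,
$$\bar P(t)\ge\tfrac12e^{-Nt}.\tag{D.6}$$

Whichever term equals $V$, Lemma D.1, (A.1), (D.5) and (D.6) give $\bar P(t)\ge\frac12(1-t/\sqrt{2V})$. With $t_0=(1+1/\sqrt{2V})^{-1}$, the bound (D.4) yields
$$\mathcal R_d\ge t_0^2/12\ge\min(V,1)/35.$$

For the threshold, note that $(\sqrt{Nh+b}-\sqrt b)^2\le Sh$ when $0\le h\le1$. Hence $H^2(x,x')\le2S$ for all $x,x'$. By (A.1) and (D.3),
$$\mathcal R_d\ge\tfrac14e^{-2S}\int_0^Rt(1-t/R)\,dt=R^2e^{-2S}/24.\qquad\square$$

## E. Proof of Theorem 4.3

The assumptions imply that $N\to\infty$ and $V\to0$.

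### E.1. Lower bounds

We show that $\liminf\mathcal R_d/V\ge1$ for any sequence of admissible PSFs and estimators.

**When $V_0$ dominates.** Use (D.4) and (D.6) with $t_0=\tau/N$, and then let $\tau\to\infty$. The claim follows from $\int_0^\infty\frac t2e^{-Nt}dt=V_0$.

**When $V_w$ dominates.** We use van Trees' argument. By approximation in $L^2$, we may assume that $T$ is bounded and depends on finitely many pixels. Let $p_x$ be their joint law. For a Lipschitz function $\chi(x_d)$ vanishing at $0$ and $R$, integration by parts gives
$$\int_\Omega\chi=\sum_y\int_\Omega(T_d(y)-x_d)\,\partial_d\big(\chi p_x(y)\big)\,dx.$$
By Cauchy-Schwarz,
$$\Big(\int_\Omega\chi\Big)^2\le R^D\,\mathcal R_d\int_\Omega(\chi'^2+\chi^2J_{dd}).$$
Take $\chi=1$ except on two linear ramps of length $\sqrt V$. Lemma D.1 gives
$$\mathcal R_d\ge\frac{(1-\sqrt V)^2}{V^{-1}+2V^{-1/2}}=(1-o(1))V.$$

**When $V_b$ or $V_K$ dominates.** For two intensity vectors and $M>0$, define
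$$E_M=\sum_m\big|\min(\sqrt{\lambda_m},M)-\min(\sqrt{\lambda'_m},M)\big|.$$
We claim that for every $\epsilon>0$ there is an $M$ such that
$$E_M\le1/M\quad\Longrightarrow\quad P_e\ge Q(H)-\epsilon.\tag{E.1}$$
Otherwise, take counterexamples with $M\to\infty$. They satisfy $Q(H)>\epsilon$, so $H$ converges along a subsequence. The pixels where both square roots are at most $M$ contribute at most $M^{-2}$ to $H^2$. The others have $|r_m|/\sqrt{\lambda_m}\le H/(M-H)\to0$. Thus (A.2) holds, and Lemma A.1 gives a contradiction.

Now fix $M$ and $\tau$, put $t=\tau\sqrt V$, and consider the pairs $(x,x+te_d)$. If $V_b$ dominates, then $b\to\infty$, and $E_M=0$ eventually.

If $V_K$ dominates, then $K/N\to0$. Put $\theta=M^2/N$. Apply (D.2) with $\Psi(v,v')=v^{-1/2}\mathbb 1\{v\le\theta\}+v'^{-1/2}\mathbb 1\{v'\le\theta\}$ to get
$$\langle E_M\rangle\le\frac{t\sqrt N}2\int_{\{0<h\le\theta\}}\frac{|\partial_dh|}{\sqrt h}\le2t\sqrt N\int\sqrt{\min(h,\theta)}\le2tKM=\frac{2\tau M}\pi\sqrt{\frac KN}\to0.$$

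In both cases, (E.1) applies outside a vanishing fraction of positions. The function $Q$ is convex and decreasing on $[0,\infty)$, so (D.5) and Lemma D.1 give $\liminf\bar P(\tau\sqrt V)\ge Q(\tau/2)$. By (D.4) and Fatou's lemma,
$$\liminf\mathcal R_d/V\ge\int_0^\infty\tau\,Q(\tau/2)\,d\tau=1.$$

### E.2. Upper bounds

For each small $\eta$, we exhibit a design whose error per axis is at most $(1+O(\eta)+o(1))V$. A diagonal argument then concludes. In each case below, (C.6) shows that the PSF eventually belongs to $\mathcal G(w,K)$.

Let $\Theta$ be a profile with $q\le2$ such that $\Theta'\ge1-\eta$ on a closed interval of length one.

In the first three cases we have $\kappa\to\infty$. By Proposition C.1, it is then enough to bound $J$ from below outside a vanishing fraction of $\Omega$. The contribution of the anchor can be dropped.

If $b=0$, the product form (C.2) shows that the spots contribute the diagonal matrix with entries
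$$\nu n^2\sum_if_\Phi(nx_d-i).\tag{E.2}$$
For $\gamma=b/\nu$, the background changes the contribution of a pixel by at most
$$C\nu n^2P^{1-2/p}\frac\gamma{P+\gamma}\le C\nu n^2\gamma^{1-2/p}.$$
So (E.2) remains valid up to a matrix of norm $o(\nu n^2)$ when $b/\nu\to0$.

**When $V_w$ dominates.** Take $\Phi$ as in (B.2) and $n=\lfloor1/(w\sqrt{I(\Phi')})\rfloor$. Then $n=o(K)$, $\nu\to\infty$ and $b/\nu\to0$. By (E.2),
$$J\succeq\big((1-\eta)^2-o(1)\big)V_w^{-1}\,\mathrm{Id}.$$

**When $V_K$ dominates.** Take $\Phi=\sin^2(\pi\Theta/2)$, so that $f_\Phi=\pi^2\Theta'^2$, and $n=\lfloor(1-\eta)K\rfloor$. Then $nw\to0$, $\nu\to\infty$ and $b/\nu\to0$. By (E.2),
$$J\succeq\big((1-\eta)^4-o(1)\big)V_K^{-1}\,\mathrm{Id}.$$

**When $V_b$ dominates.** Take $\Phi=\Theta$. The assumptions allow us to choose $n$ with
$$\max(1,N/b)\ll n\ll\min(1/w,\ K,\ N/\sqrt b).$$
Then $\nu/b\to0$ and $\kappa\to\infty$. Outside a fraction $O(1/n)$ of positions, no spot is cut along two axes. There the spots contribute a diagonal matrix with entries at least
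$$\frac{2\nu^2n^2}{\nu+b}\sum_i\Theta'(nx_d-i)^2\ge\big((1-\eta)^4-o(1)\big)V_b^{-1}.$$

**When $V_0$ dominates.** Here $b$, $Nw$ and $N/K$ tend to zero. Take $\Phi=\Theta$ and $n=\lfloor(1-\eta)N/\eta\rfloor$, so that $\nu$ and $\kappa$ tend to $\eta$. Proposition C.1(a) applies with $\delta\asymp1/n$.

Fix a large $M$ and an axis $d$. For each $i=j+nl$ with $|i-n\hat x_d|\le M$, inspect the pixels that meet $\hat x+a_j+[-9/4,1/4]^D$. Call $i$ *passed* if one of them with $m_d\ge a_{j,d}+l$ has a count. Call it *pending* if one with $m_d<a_{j,d}+l$ has a count.

Let $i_-$ be the largest passed index and $i_+$ the smallest pending index. Set $T_d=(i_-+i_+)/(2n)$, or $T_d=\hat x_d$ if either does not exist.

Put $u=n\bar x_d$. A photon from the spot of index $i$ makes $i$ passed if $i\le u-2$, and pending if $i>u$. Let $G_-$ count the consecutive spots that deliver no photon, going down from the largest index $i\le u-2$. Define $G_+$ likewise, going up from the smallest index $i>u$. Up to the value $M$, these are independent geometric variables with mean at most $1/\nu$ and variance at most $1/\nu^2$.

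Consider the event on which:

- $\|\hat x-\bar x\|_\infty\le M/(2n)$;
- $G_\pm\le M/4$;
- none of the $O(M)$ pixels that can then be inspected has a background count.

Its complement has probability at most $Ce^{-cM}+o(1)$. Since $|T_d-\hat x_d|\le M/n$, the fourth moment bound shows that the complement contributes at most $CM^2(e^{-cM}+o(1))/n^2$ to the squared error. This is negligible for large $M$.

On the event, if the two spots with $u-2<i\le u$ deliver no photon, then
$$n(T_d-\bar x_d)=(G_+-G_-)/2+O(1).$$
The alternative has probability at most $2\nu$ and is independent of $G_\pm$. In that case the left side is $O(1+G_++G_-)$. The event thus contributes at most
$$\frac1{n^2}\Big(\frac1{2\nu^2}+O(1/\nu)\Big)=(1+O(\eta))\,V_0.\qquad\square$$

## F. Proof of Proposition 4.1

Since $|\psi|^2\in W^{1,1}$, the unmasked kernel $h$ is $C^1$. Choose $\gamma>0$ and a continuous, compactly supported $\chi$ with values in $[0,1]$, and set
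$$\mathcal M(x)=\sum_m\Big(\chi\,\frac{\nabla h\nabla h^T}{h+\gamma}\Big)(m-x).$$
This matrix function is continuous and periodic. Its mean can be made arbitrarily close to $\langle J\rangle/N$.

Write $e^{i\beta\sin t}=\sum_jc_je^{ijt}$, with $\sum|c_j|<\infty$ and $\sum|c_j|^2=1$. Then $\psi_\varphi=\sum_jc_j\psi(\cdot+jv)$. Take $v=\vartheta+le_1$, where $l$ is an integer and $1,\vartheta_1,\dots,\vartheta_D$ are rationally independent.

For fixed $j$, as $l\to\infty$, we have $\psi_\varphi(\cdot-jv)\to c_j\psi$ in $H^1_{\rm loc}$. The masked kernel, translated in the same way, therefore converges to $|c_j|^2h$ in $C^1_{\rm loc}$. For every $j_0$, it follows that uniformly in $x$,
$$J_\varphi(x)/N\succeq\sum_{|j|\le j_0}|c_j|^2\mathcal M(x-j\vartheta)-o(1)\,\mathrm{Id}.$$

For $\alpha\notin2\pi\mathbb Z$, Parseval's identity and stationary phase give
$$\sum_j|c_j|^2e^{ij\alpha}=\frac1{2\pi}\int_0^{2\pi}e^{i\beta(\sin(t+\alpha)-\sin t)}dt\to0\qquad\text{as }\beta\to\infty.$$
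Approximating $\mathcal M$ by trigonometric polynomials, we deduce that $\sum_j|c_j|^2\mathcal M(x-j\vartheta)\to\langle\mathcal M\rangle$ uniformly. Choosing $\beta$, then $j_0$, then $l$ large proves the first claim.

For the second claim, $w$ is proportional to $s$. The characteristic function of the rescaled PSF has modulus at least $1/2$ on a cube $\|\omega\|_\infty\le c/s$. For a unit vector $e$, the bound $h\le1$ and Plancherel's formula give
$$\frac{e^T\langle J\rangle e}N\ge\int(e\cdot\nabla h)^2\ge c\int_{\|\omega\|_\infty\le c/s}(e\cdot\omega)^2\prod_d\frac{\sin^2(\omega_d/2)}{(\omega_d/2)^2}\,d\omega\ge\frac cs.$$
In the last step, the cross terms vanish by symmetry. □
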